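\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\PX}{P_{\mathcal X}}
\newcommand{\Ex}{{\mathcal E}}
\newcommand{\bl}{{\boldsymbol\lambda}}
\newcommand{\lm}{\lambda_{\min}}
\newcommand{\one}{{\mathbf 1}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\osc}{osc}

\title{\textbf{Exact learning rate exponents for kernel based quantile regression in additive models with smooth components and dependent inputs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
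\maketitle

\begin{abstract}
Christmann and Zhou proved learning rates for support vector machines with additive kernels. They allow any dependence between the inputs and impose a source condition of order $r\le 1/2$ on each component. We determine how much can be gained from $r>1/2$ in quantile regression with additive Sobolev kernels of order $m$. In general the exponent does not improve at all: there is a distribution whose components satisfy the condition for every $r$, and for which no choice of the regularization parameters beats the exponent $2m/(2m+1)$ belonging to $r=1/2$. If the inputs have uniform marginals and a joint density in $L_q$, the exact worst case exponent is $4mr_*/(4mr_*+1)$, with an explicit effective order $r_*$ that increases in $q$ up to $q=2$ and is constant afterwards. Even for bounded densities, saturation occurs at $1-1/(4m)$, before the classical value $1$. The upper bound rests on a sharp stability inequality for additive functions which needs no lower bound on the density.
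\end{abstract}

\section{Introduction}\label{sec:intro}

Additive models owe much of their appeal to the fact that they can be learned at univariate rates \cite{Stone}. A convenient way to fit them is a support vector machine (SVM) whose kernel is a sum of kernels acting on the separate inputs. Christmann and Hable \cite{CH} proved consistency of this method, and Christmann and Zhou \cite{CZ} obtained learning rates whose exponents do not involve the dimension. The smoothness assumption in \cite{CZ} is made \emph{componentwise}: each summand of the target lies in the range of the $r$-th power of its own marginal integral operator. Nothing is assumed about the dependence between the inputs, but the order is restricted to $r\le\frac12$.

For a single kernel, the rates of Tikhonov regularization improve up to $r=1$ and then saturate, see \cite{LZL}. For sums of kernels and the least squares loss, componentwise conditions of order up to $1$ were used by Koltchinskii and Yuan \cite{KY} and by Suzuki and Sugiyama \cite{SS}. These results need an incoherence or restricted eigenvalue condition, which says that the components cannot nearly cancel each other. Such cancellation is known as concurvity \cite{BHT}.

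This paper asks how far the rates of \cite{CZ} can be improved by allowing $r>\frac12$ when concurvity is not excluded. We give matching upper and lower bounds on the exponent for additive Sobolev kernels, which for order one are the subject of \cite[Example 2]{CZ}.

The setting is as follows. Fix integers $s\ge2$ and $m\ge1$ and a level $\tau\in(0,1)$, and let $\X=[0,1]^s$. Let $W$ be the Sobolev space $W^m[0,1]$ with the inner product used for smoothing splines \cite[Chapter 10]{Wahba},
\[
\langle u,v\rangle_W=\sum_{i=0}^{m-1}\int_0^1u^{(i)}\int_0^1v^{(i)}+\int_0^1u^{(m)}v^{(m)},
\]
and let $k_0$ be its reproducing kernel. The additive kernel $k(x,x')=\sum_{j}k_0(x_j,x_j')$ generates the space $H$ of functions $f_1(x_1)+\dots+f_s(x_s)$ with $f_j\in W$.

The data $(x_l,y_l)$, $l=1,\dots,n$, are drawn independently from a distribution $P$ on $\X\times\R$. We write $x_{lj}$ for the $j$-th coordinate of the $l$-th input. The loss is the pinball loss $L(y,t)=(y-t)(\tau-\one\{y<t\})$. For $\bl=(\lambda_1,\dots,\lambda_s)\in(0,\infty)^s$ we put $\hat f_\bl=\hat f_1+\dots+\hat f_s$, where
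\begin{equation}\label{eq:svm}
(\hat f_1,\dots,\hat f_s)=\arg\min_{f_1,\dots,f_s\in W}\Big\{\frac1n\sum_{l=1}^nL\Big(y_l,\sum_{j=1}^sf_j(x_{lj})\Big)+\sum_{j=1}^s\lambda_j\|f_j\|_W^2\Big\}.
\end{equation}
If all $\lambda_j$ equal $\lambda$, this is the SVM of \cite{CZ}, denoted by $\hat f_\lambda$. Our upper bounds use only this case, while our lower bounds cover every $\bl$. With $f^*$ the conditional $\tau$-quantile function, the excess risk is
\[
\Ex(f)=\int\big(L(y,f(x))-L(y,f^*(x))\big)\,dP(x,y).
\]
The following special case of Theorems \ref{thm:upper} and \ref{thm:lower} shows the effect of dependence.

\begin{example}\label{ex:intro}
Let $s=2$ and $m=1$. There are a function $\varphi\in C_c^\infty(0,1)$ and a uniformly distributed noise variable $\xi$ such that the following holds for the model $y=\varphi(x_1)-\varphi(x_2)+\xi$, in which $\xi$ is independent of $x$ and both $x_1$ and $x_2$ are uniform on $[0,1]$.
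\begin{enumerate}
\item[(a)] If $x_1$ and $x_2$ are independent, the SVM attains the rate $n^{-4/5}$.
\item[(b)] For a certain bounded joint density, the best tuned SVM has the rate $n^{-3/4+o(1)}$.
\item[(c)] For each $q\in[1,2)$ there is a joint density in $L_q$ for which the best tuned SVM has the rate $n^{-(q+1)/(q+2)+o(1)}$.
\end{enumerate}
The target, the noise, the marginals and the marginal integral operators are the same in all cases. For $q=1$ the exponent is $2/3$, which $f^*\in H$ alone already guarantees.
\end{example}

Section \ref{sec:main} states the results, and Section \ref{sec:comp} relates them to known learning rates. All proofs are collected in Section \ref{sec:proofs}.

\section{Main results on learning rates}\label{sec:main}

We use three conditions, concerning the smoothness of the components, the dependence between the inputs, and the noise. We write $\|\cdot\|_P$ for the norm of $L_2(\PX)$, and $|A|$ for the Lebesgue measure of a set $A$.

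\subsection{Source conditions in the additive model}

Let $T$ be the integral operator of $k_0$ on $L_2[0,1]$, and let $L_k$ be the integral operator of $k$ on $L_2(\PX)$.

\begin{assumption}\label{as:source}
For some $r\ge\frac12$ we have $f^*=f_1^*+\dots+f_s^*$ with $f_j^*\in\ran T^r$ for every $j$.
\end{assumption}

\begin{assumption}\label{as:design}
The marginals of $\PX$ are uniform on $[0,1]$, and $\PX$ has a Lebesgue density $p\in L_q([0,1]^s)$ for some $q\in[1,\infty]$.
\end{assumption}

Thus $p$ is a copula density, and it may vanish on large sets. All marginal integral operators equal $T$, so Assumption \ref{as:source} is \cite[Assumption 1]{CZ} continued beyond $r=\frac12$. It does not involve $p$.

For $r\le\frac12$ the componentwise condition implies the joint condition $f^*\in\ran L_k^r$, whatever the dependence. Indeed, with the isometries $J_j:L_2[0,1]\to L_2(\PX)$, $J_ju(x)=u(x_j)$, we have
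\begin{equation}\label{eq:Lk}
L_k=\sum_{j=1}^sJ_jTJ_j^* .
\end{equation}
The L\"owner--Heinz inequality gives $J_jT^{2r}J_j^*\le L_k^{2r}$, and hence $\ran J_jT^r\subset\ran L_k^r$. This argument stops at $r=\frac12$. The following quantity describes what remains true beyond that point.

\begin{definition}
Put $\chi=\frac{2-q}{q-1}$ for $1<q<2$, $\chi=0$ for $q\ge2$, and $\chi=\infty$ for $q=1$. The \textbf{effective order} is
\begin{equation}\label{eq:rstar}
r_*=\frac12+\frac{m}{m+\chi}\Big(\bar r-\frac12\Big),\qquad\text{where }\ \bar r=\min\Big\{r,\,1-\frac1{4m}\Big\}.
\end{equation}
In particular, $r_*=\frac12$ if $q=1$.
\end{definition}

\begin{theorem}\label{thm:source}
Under Assumptions \ref{as:source} and \ref{as:design}, $f^*\in\ran L_k^{r'}$ for all $0<r'<r_*$. For every $r\ge\frac12$ and $q\in[1,\infty]$ there is a pair $(\PX,f^*)$ satisfying both assumptions such that $f^*\notin\ran L_k^{r'}$ for all $r'>r_*$.
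\end{theorem}

\subsection{A stability inequality in the additive model}

If $p$ is bounded away from zero, the $L_2$-norms of the centered components of an additive function $h$ are bounded by a multiple of $\|h\|_P$, see \cite{Stone}. This is false under Assumption \ref{as:design}, even for $q=\infty$. The main new tool of the paper is a substitute of H\"older type, in which an \emph{upper} bound on $p$ replaces the lower bound. Here $W^\nu$ is the $L_2$-Sobolev space of real order $\nu$ on $[0,1]$.

\begin{theorem}\label{thm:stab}
Let Assumption \ref{as:design} hold with $q>1$, let $\frac12\le\nu<m$, and let $0<\theta<\frac{m-\nu}{m+\chi}$. There is a constant $C$, depending only on $s,m,q,\nu,\theta$ and $\|p\|_{L_q}$, such that for all $h_1,\dots,h_s\in W$ and $h=h_1+\dots+h_s$,
\begin{equation}\label{eq:stab}
\max_j\Big\|h_j-\int_0^1h_j\Big\|_{W^\nu}\le C\,\|h\|_P^{\theta}\,\max_j\|h_j\|_W^{1-\theta}.
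\end{equation}
For a suitable $\PX$ satisfying Assumption \ref{as:design}, no such inequality holds with $\theta>\frac{m-\nu}{m+\chi}$.
\end{theorem}

\begin{remark}
The threshold for $\theta$ does not depend on $s$. The reason for the inequality is that components can cancel under an $L_q$ density only if each of them is, on most of $[0,1]$, close to a small set of values. A smooth function with this property is close to a constant.
\end{remark}

\subsection{Learning rates for quantile regression}

The noise condition is that $P$ has a $\tau$-quantile of $\infty$-average type $2$ in the sense of \cite[Definition 3]{CZ}, a notion that goes back to \cite{SC}.

\begin{assumption}\label{as:noise}
There is $b>0$ such that, for $\PX$-almost all $x$ and all $t\in[0,2]$, each of the intervals $(f^*(x)-t,f^*(x))$ and $(f^*(x),f^*(x)+t)$ has probability at least $bt$ under $P(\cdot|x)$.
\end{assumption}

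All exponents will be expressed through the function
\[
\alpha(r)=\frac{4mr}{4mr+1}.
\]

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:source} to \ref{as:noise} hold. Let $r'=\frac12$ or $\frac12<r'<r_*$, and take $\lambda=n^{-2m/(4mr'+1)}$. Then for all $n$ and $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:upper}
\Ex(\hat f_\lambda)\le\widetilde C\Big(\log\frac2\delta\Big)^4n^{-\alpha(r')},
\end{equation}
where $\widetilde C$ depends on neither $n$ nor $\delta$. If $p$ is bounded away from zero, one may also take $r'=\min\{r,1\}$.
\end{theorem}

\subsection{Lower bounds on the learning rates}

Our main result shows that the exponent $\alpha(r_*)$ cannot be improved. The distribution in it does not change with $n$. The bound holds for all regularization parameters simultaneously, so it covers every data dependent or oracle rule for choosing them.

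\begin{theorem}\label{thm:lower}
For every $r\ge\frac12$ and $q\in[1,\infty]$ there is a distribution $P$ with bounded outputs which satisfies Assumptions \ref{as:source} to \ref{as:noise} and has the following property. For each $\epsilon>0$, on events whose probability tends to one as $n\to\infty$,
\begin{equation}\label{eq:lower}
\inf_{\bl\in(0,\infty)^s}\Ex(\hat f_\bl)\ge n^{-\alpha(r_*)-\epsilon}.
\end{equation}
If $r\ge1-\frac1{4m}$, the components of $f^*$ belong to $C_c^\infty(0,1)$, do not depend on $q$, and lie in the range of every power of $T$.
\end{theorem}

The case $q=1$ shows that the restriction $r\le\frac12$ in \cite{CZ} is intrinsic. As long as the dependence between the inputs is unrestricted, a larger $r$ cannot lead to a larger exponent for these kernels.

\section{Comparison of learning rates}\label{sec:comp}

In our setting, \cite[Theorem 4]{CZ} applies with $r=\frac12$, variance exponent $1$ and covering exponent $1/m$. The best choice of $\lambda$ in that theorem gives the exponent $\frac23\alpha(\frac12)$. For the clipped SVM, the results of \cite{SC} give $\alpha(\frac12)$ as soon as $f^*\in H$. Theorem \ref{thm:upper} exceeds both values whenever $r>\frac12$ and $q>1$. Table \ref{tab} shows the exponents for linear and cubic splines.

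\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ccccccc}
\hline\hline
 & & & \multicolumn{3}{c}{Theorems \ref{thm:upper} and \ref{thm:lower}} & Theorem \ref{thm:upper}\\
$m$ & \cite{CZ} & \cite{SC} & $q=1$ & $q=3/2$ & $2\le q\le\infty$ & $\inf p>0$\\
\hline
$1$ & $4/9$ & $2/3$ & $2/3$ & $5/7$ & $3/4$ & $4/5$\\
$2$ & $8/15$ & $4/5$ & $4/5$ & $6/7$ & $7/8$ & $8/9$\\
\hline\hline
\end{tabular}
\caption{\label{tab}Exponents of the learning rate when Assumption \ref{as:source} holds with $r\ge1$. The three columns indexed by $q$ are exact worst case exponents.}
\end{table}

The closest earlier result for $r>\frac12$ is that of Suzuki and Sugiyama \cite{SS}. For least squares with an elastic-net penalty they obtain, in our notation, the exponent $\alpha(r)$ for $\frac12\le r\le1$ under a restricted eigenvalue condition. The last sentence of Theorem \ref{thm:upper} is the analogue for \eqref{eq:svm} and is included only for comparison. Theorems \ref{thm:upper} and \ref{thm:lower} show what such a condition is worth for \eqref{eq:svm}. If $p\in L_2$ and $r\le1-\frac1{4m}$, it can be dropped at an arbitrarily small cost in the exponent. For all other pairs $(q,r)$ with $\frac12<r\le1$, dropping it costs a fixed power of $n$.

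Rates for kernel quantile regression under a \emph{joint} source condition of order up to $1$ are available, see e.g.\ \cite{WF}, and \cite{Kal} treats general losses for orders up to $\frac12$. Theorem \ref{thm:source} identifies the order that may be inserted into results of this kind when only the smoothness of the components is known.

\begin{remark}
Two other limits on the use of smoothness are well known. One is the saturation of Tikhonov regularization at $r=1$, proved for kernel ridge regression in \cite{LZL}. The other is the boundary bias of smoothing splines \cite{RR}, which appears when a smooth function violates boundary conditions and therefore fails to lie in $\ran T^r$. Neither accounts for Theorem \ref{thm:lower}, since $r_*<1$ and the components may lie in the range of every power of $T$. The case $q\ge2$ is nevertheless related to the effect in \cite{RR}: the dependence makes an interior point behave like a boundary point.
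\end{remark}

\begin{remark}
The loss is caused by the estimator and is not a minimax phenomenon; for minimax questions under dependent designs see \cite{FGL}. If $(\mu_\ell,e_\ell)$ are the eigenpairs of $T$, the kernel $\sum_\ell\mu_\ell^{2r}e_\ell(t)e_\ell(t')$ is bounded and generates the space $\ran T^r$. The additive SVM built from it attains $n^{-\alpha(r)}$ for every $p$, by Proposition \ref{prop:rate} below with $\theta=0$ and with $2mr$ in place of $m$. Under strong dependence, additional smoothness therefore has to be built into the kernel, because tuning cannot recover it.
\end{remark}

Our results concern exponents in the worst case. We do not determine factors of order $n^{o(1)}$, nor the endpoint cases of Theorems \ref{thm:source} and \ref{thm:stab}.

\section{Proofs}\label{sec:proofs}

We first prove the stability inequality and the upper bound. We then construct one family of distributions which gives all three negative statements. The letters $c$ and $C$ denote positive constants which may change from line to line. They never depend on $n$, $\delta$, $\bl$, the sample, or the indices $i$ and $N$ used below. Integrals without limits are over $[0,1]$ unless a measure is indicated.

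We use the following standard facts \cite{ET,LM}. The eigenvalues of $T$ satisfy $0<\mu_\ell\le C\ell^{-2m}$. If $u_\ell$ denotes the coefficients of $u$ in the orthonormal eigenbasis, then $\langle u,v\rangle_W=\sum_\ell\mu_\ell^{-1}u_\ell v_\ell$. Since $W^\nu$ is the interpolation space of order $\nu/m$ between $L_2$ and $W$,
\begin{equation}\label{eq:scale}
\|u\|_{W^\nu}^2\asymp\sum_\ell\mu_\ell^{-\nu/m}u_\ell^2,\qquad0\le\nu\le m.
\end{equation}

Every $h\in H$ has a unique representation $h=h_0+\sum_ju_j(x_j)$ with $h_0\in\R$ and $\int u_j=0$. Under Assumption \ref{as:design}, $h_0=\int h\,d\PX$. As $\langle1,u\rangle_W=\int u$, the decomposition of $h$ with minimal norm has the components $h_0/s+u_j$. Hence
\begin{equation}\label{eq:Hinner}
\|h\|_H^2=\frac{h_0^2}s+\sum_j\|u_j\|_W^2,\qquad
\langle f^*,h\rangle_H=\frac{h_0}s\int f^*d\PX+\sum_j\langle f_j^*,u_j\rangle_W .
\end{equation}

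\subsection{Proof of the inequality in Theorem \ref{thm:stab}}

Since $L_q\subset L_2$ and $\chi=0$ for $q\ge2$, we may assume $1<q\le2$.

\begin{lemma}\label{lem:values}
Let $\chi'>\chi$. There is $C=C(s,q,\chi',\|p\|_{L_q})$ with the following property. Let $h_1,\dots,h_s$ be bounded and measurable, and suppose that $h=\sum_jh_j$ satisfies $\PX(|h|>\eta)\le\varepsilon$ for some $\eta>0$ and $0<\varepsilon\le1$. Then for each $j$ there is a finite union of intervals $\Gamma\subset\R$ with
\[
|\Gamma|\le C\eta\,\varepsilon^{-\chi'}\qquad\text{and}\qquad|\{h_j\notin\Gamma\}|\le3\varepsilon .
\]
\end{lemma}

\begin{proof}
For $l\in\mathbb Z$ let $G_{j,l}=\{l\eta\le h_j<(l+1)\eta\}\subset[0,1]$ and $w_{j,l}=|G_{j,l}|$.

\emph{Step 1: pruning.} We imitate the familiar extraction of a subgraph of large minimum degree. Start with $E=\{|h|\le\eta\}$ and the finite sets $S_j=\{l:w_{j,l}>0\}$. As long as there are $j$ and $l\in S_j$ with
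\[
\PX(E\cap\{x_j\in G_{j,l}\})<\frac{w_{j,l}}{2s},
\]
remove $l$ from $S_j$ and remove $\{x_j\in G_{j,l}\}$ from $E$. When the process stops, put $M_j=\sum_{l\notin S_j}w_{j,l}$ and $M=1-\PX(E)$. Then $M_j\le M$ because the marginals are uniform. Also $M\le\varepsilon+\sum_jM_j/(2s)\le\varepsilon+M/2$. Thus $M_j\le2\varepsilon$.

\emph{Step 2: a self-improving bound.} For $0<t\le1$ let $Z(t)=\max_j\sum_{l\in S_j}w_{j,l}^t$, so that $Z(1)\le1$. For $l\in S_1$ let $F_l$ be the union of the sets $G_{2,l_2}\times\dots\times G_{s,l_s}$ over all $l_j\in S_j$ with $|l+l_2+\dots+l_s|\le s$. Up to a null set, $E\cap\{x_1\in G_{1,l}\}$ is contained in $G_{1,l}\times F_l$. Put $\pi_l=\int_{\{x_1\in G_{1,l}\}}p^q\,dx$. The stopping rule and H\"older's inequality give $w_{1,l}/(2s)\le\pi_l^{1/q}(w_{1,l}|F_l|)^{1-1/q}$, that is,
\[
w_{1,l}\le(2s)^q\,\pi_l\,|F_l|^{q-1}.
\]
Each product set occurs in at most $2s+1$ of the $F_l$, and $z\mapsto z^t$ is subadditive. Therefore $\sum_l|F_l|^t\le(2s+1)Z(t)^{s-1}$. Let $t'=t/(t+q-1)$, so that $(q-1)t'/(1-t')=t$. We raise the last display to the power $t'$, sum over $l\in S_1$ and use H\"older's inequality again. The same argument applies to each coordinate, so
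\[
Z(t')\le\big(2s\|p\|_{L_q}\big)^{qt'}\big((2s+1)Z(t)^{s-1}\big)^{1-t'}.
\]
The iterates defined by $t_0=1$ and $1/t_{i+1}=1+(q-1)/t_i$ decrease to $2-q$, so $t_i/(1-t_i)\to\chi$. After a number of steps depending only on $q$ and $\chi'$, we reach some $t<1$ with $t/(1-t)\le\chi'$ and $Z(t)\le C_0$.

\emph{Step 3.} Let $w_0=(\varepsilon/C_0)^{1/(1-t)}$. The indices $l\in S_j$ with $w_{j,l}<w_0$ have total weight at most $C_0w_0^{1-t}=\varepsilon$. There are at most $C_0w_0^{-t}\le C\varepsilon^{-\chi'}$ other indices in $S_j$. Take for $\Gamma$ the union of their intervals $[l\eta,(l+1)\eta)$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:stab}]
Consider the seminorm given by
\[
[u]^2=\sup_{0<z<1}\frac1z\int_0^{1-z}|u(t+z)-u(t)|^2\,dt .
\]
For absolutely continuous $u$, with $\osc u=\max u-\min u$, we have
\begin{equation}\label{eq:bv}
[u]^2\le\osc u\cdot\|u'\|_{L_1}\le\|u'\|_{L_1}^2 .
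\end{equation}
Fix $j$ and $\chi'>\chi$, and put $\gamma=1/(2+2\chi')$. We claim that
\begin{equation}\label{eq:first}
[h_j]\le C\,\|h\|_P^{\gamma}\,\|h_j'\|_{L_2}^{1-\gamma}.
\end{equation}
By homogeneity we may assume $\|h_j'\|_{L_2}=1$. It suffices to show $[h_j]\le Cd^\gamma$ for all $d>\|h\|_P$, and by \eqref{eq:bv} only $d<1$ needs attention.

Choose $J\ge0$ with $2^{-J-1}<d^\gamma\le2^{-J}$. For $i=0,\dots,J$, Chebyshev's inequality allows us to apply Lemma \ref{lem:values} with $\eta=2^id$ and $\varepsilon=4^{-i}$. We obtain sets $\Gamma_i$ with
\[
|\Gamma_i|\le Cd\,2^{i(1+2\chi')},\qquad|\{h_j\notin\Gamma_i\}|\le3\cdot4^{-i}.
\]
Let $\Gamma_{J+1}=\R$ and $D_i=\Gamma_i\setminus\bigcup_{l<i}\Gamma_l$, and define $v_i(t)=\int_0^{h_j(t)}\one_{D_i}(z)\,dz$. Then $h_j=\sum_{i=0}^{J+1}v_i$, and $v_i'=\one_{D_i}(h_j)h_j'$ almost everywhere. The Cauchy--Schwarz inequality gives $\|v_i'\|_{L_1}\le|\{h_j\in D_i\}|^{1/2}\le4\cdot2^{-i}$. Moreover $\osc v_i\le|\Gamma_i|$ for $i\le J$. Now \eqref{eq:bv} yields
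\[
[h_j]\le C\sum_{i=0}^J\sqrt d\,2^{i\chi'}+2\cdot2^{-J}\le C\big(d^{1/2-\gamma\chi'}+d^\gamma\big)\le Cd^\gamma,
\]
which proves \eqref{eq:first}.

Next normalize $\max_j\|h_j\|_W=1$ instead, so that $\|h\|_P\le C$. Let $u=h_j-\int h_j$, let $0<\nu_0<\frac12$, and put $Y=\|u\|_{W^{\nu_0}}^{1/(m-\nu_0)}$. Since $u$ has mean zero,
\[
\|u\|_{W^{\nu_0}}^2\le C\iint\frac{|u(t)-u(t')|^2}{|t-t'|^{1+2\nu_0}}\,dt\,dt'\le C[h_j]^2 .
\]
By \eqref{eq:scale} and H\"older's inequality, $\|u\|_{W^{\nu'}}\le CY^{m-\nu'}$ for $\nu_0\le\nu'\le m$. We use this with $\nu'=1$ in \eqref{eq:first} and get $Y^{m-\nu_0}\le C\|h\|_P^\gamma Y^{(m-1)(1-\gamma)}$. Equivalently,
\[
Y^{m-1+(1-\nu_0)/\gamma}\le C\|h\|_P .
\]
The exponent on the left tends to $m+\chi$ as $\nu_0\uparrow\frac12$ and $\chi'\downarrow\chi$. Together with $\|u\|_{W^\nu}\le CY^{m-\nu}$ this proves \eqref{eq:stab}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

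We pass from Theorem \ref{thm:stab} to rates through the inequality
\begin{equation}\label{eq:vsc}
|\langle f^*,h\rangle_H|\le C\,\|h\|_P^\theta\,\|h\|_H^{1-\theta}\qquad\text{for all }h\in H .
\end{equation}
Conditions of this form, and their near equivalence with range conditions, are known from inverse problems \cite{AEHQS}.

\begin{lemma}\label{lem:vsc}
Under Assumptions \ref{as:source} and \ref{as:design}, \eqref{eq:vsc} holds for $\theta=0$ and for $0<\theta<2r_*-1$. If $p$ is bounded away from zero, it holds for $\theta=2\min\{r,1\}-1$.
\end{lemma}

\begin{proof}
The case $\theta=0$ follows from $f^*\in H$. In \eqref{eq:Hinner}, the term containing $h_0$ satisfies the required bound for every $\theta\in[0,1]$, because $|h_0|\le\min\{\|h\|_P,\sqrt s\|h\|_H\}$. Let $\frac12\le\tilde r\le\min\{r,1\}$ and write $f_j^*=T^{\tilde r}g$. By \eqref{eq:scale},
\[
|\langle f_j^*,u_j\rangle_W|=\Big|\sum_\ell\mu_\ell^{\tilde r-1}g_\ell\,(u_j)_\ell\Big|\le C\|u_j\|_{W^\nu},\qquad\nu=2m(1-\tilde r).
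\]
If $r_*>\frac12$, take $\tilde r=\bar r$. Then $q>1$, $\frac12\le\nu<m$ and $\frac{m-\nu}{m+\chi}=2r_*-1$, and we apply \eqref{eq:stab} to $h_j=h_0/s+u_j$. If $p\ge c$, take $\tilde r=\min\{r,1\}$. Then $\|h\|_P^2\ge c\sum_j\|u_j\|_{L_2}^2$, and we use $\|u_j\|_{W^\nu}\le C\|u_j\|_{L_2}^{1-\nu/m}\|u_j\|_W^{\nu/m}$.
\end{proof}

Let $\Psi(z)=\int_0^{|z|}\min\{t,2\}\,dt$. This function is convex, increases with $|z|$, and satisfies $\Psi(z)\ge z^2/(2+|z|)$. The conditional pinball risk has derivative $P((-\infty,t]\,|\,x)-\tau$ at almost every $t$. Hence Assumption \ref{as:noise} implies
\begin{equation}\label{eq:curv}
\Ex(f^*+h)\ge b\int\Psi(h)\,d\PX .
\end{equation}
The next result is a localization argument of a standard type. We include its proof for completeness.

\begin{prop}\label{prop:rate}
Let $H$ be any separable reproducing kernel Hilbert space with a bounded measurable kernel whose integral operator has eigenvalues $O(\ell^{-2m})$ for a real number $m\ge1$. Suppose that $f^*\in H$, that Assumption \ref{as:noise} holds, and that \eqref{eq:vsc} holds for some $\theta\in[0,1]$. Then the SVM over $H$ satisfies \eqref{eq:upper} with $r'=(1+\theta)/2$ and $\lambda=n^{-2m/(4mr'+1)}$.
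\end{prop}

\begin{proof}
Put $\rho=\lambda^{r'}$ and $t=\log(2/\delta)$. Then $\rho^2=\lambda^{-1/(2m)}/n=n^{-\alpha(r')}$ and $n^{-1/2}\le\rho\le\sqrt\lambda$. For $R\ge1$ consider the convex set
\[
\mathcal K=\{h\in H:\ \|h\|_P\le R^3\rho,\ \ \sqrt\lambda\,\|h\|_H\le R^2\rho\}.
\]
Its elements satisfy $\|h\|_\infty\le CR^2$ and, by \eqref{eq:vsc}, $\lambda|\langle f^*,h\rangle_H|\le CR^3\rho^2$.

Let $\Ex_n$ be the empirical version of $\Ex$, and let $Z=\sup_{h\in\mathcal K}|\Ex_n(f^*+h)-\Ex(f^*+h)|$. Define $\Sigma$ on $H$ by $\langle\Sigma f,h\rangle_H=\int fh\,d\PX$. It has the same positive eigenvalues as the integral operator, and $\|(\Sigma+\lambda)^{1/2}h\|_H\le2R^3\rho$ on $\mathcal K$. As the loss is $1$-Lipschitz, symmetrization, contraction and the Cauchy--Schwarz inequality give
\[
\E Z\le CR^3\rho\,\Big(\frac{\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}}n\Big)^{1/2}\le CR^3\rho\Big(\frac{\lambda^{-1/(2m)}}n\Big)^{1/2}=CR^3\rho^2 .
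\]
For a class of functions bounded by $B$ with second moments at most $V^2$, Talagrand's inequality \cite[Chapter 12]{BLM} states that $Z\le C(\E Z+V\sqrt{t/n}+Bt/n)$ with probability at least $1-e^{-t}$. Here $B=CR^2$ and $V=R^3\rho$, so $Z\le CtR^3\rho^2$ with probability at least $1-\delta$.

On this event, the convex function $\Phi(h)=\Ex_n(f^*+h)+\lambda\|f^*+h\|_H^2-\lambda\|f^*\|_H^2$ satisfies
\begin{equation}\label{eq:Phi}
\Phi(h)\ge\Ex(f^*+h)+\lambda\|h\|_H^2-CtR^3\rho^2,\qquad h\in\mathcal K,
\end{equation}
with $C$ independent of $R$. If one of the two constraints defining $\mathcal K$ holds with equality, \eqref{eq:curv} shows that $\Ex(f^*+h)+\lambda\|h\|_H^2\ge cR^4\rho^2$. Let $R$ be a sufficiently large constant multiple of $t$. Then $\Phi>0$ at all such points. On the other hand, $\Phi\le0$ on the segment from $0$ to its minimizer $\hat f_\lambda-f^*$. So this minimizer lies in $\mathcal K$, and \eqref{eq:Phi} gives $\Ex(\hat f_\lambda)\le Ct^4\rho^2$.
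\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By \eqref{eq:Lk} and Weyl's inequality, the eigenvalue of $L_k$ with index $s(\ell-1)+1$ is at most $s\mu_\ell$. Now combine Proposition \ref{prop:rate} with Lemma \ref{lem:vsc} for $\theta=2r'-1$.
\end{proof}

\subsection{Construction of the distribution}\label{sec:constr}

Let $\Lambda u=(-1)^mu^{(2m)}$. Integration by parts gives
\begin{equation}\label{eq:parts}
\langle f,u\rangle_W=\int f\int u+\int f\,\Lambda u,\qquad f\in W,\ u\in C_c^\infty(0,1).
\end{equation}
Since $\langle f,Tg\rangle_W=\int fg$, this says that $u=T(\int u+\Lambda u)$. Also $T1=1$. By iteration, $u=T^\ell(\int u+\Lambda^\ell u)$ for all $\ell\ge1$. Thus $C_c^\infty(0,1)$ lies in the range of every power of $T$.

\paragraph{The inputs.} For $i\ge5$ let $a_i=2^{-i}$ and
\[
K_i=1\ \ (q\ge2),\qquad K_i=\big\lceil2^{i\chi}\,i^{-2/(q-1)}\big\rceil\ \ (1<q<2),\qquad K_i=2^{i^2}\ \ (q=1).
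\]
We divide $[0,1]$, up to a null set, into intervals called blocks. For $q\ge2$ the blocks are $I_0=[0,\frac18]$, $[\frac18,\frac14]$, $[\frac14,\frac34]$ and $[\frac34,1]$. For $q<2$ we subdivide the third of these. For each $i\ge5$, the interval $[\frac14+a_i,\frac14+2a_i]$ and its mirror image under $t\mapsto1-t$ are each cut into $K_i$ blocks of equal length, and $[\frac5{16},\frac{11}{16}]$ is one block.

To generate $x$, draw a block $I$ with probability $|I|$. Given $I$, the coordinates are independent, and $x_1,x_2$ are uniform on $I$. The remaining coordinates are uniform on $I_0$ if $I=I_0$, and on $[\frac18,1]$ otherwise. The law of $(x_1,x_2)$ is an ordinal sum of independence copulas \cite{Nelsen}.

All marginals are uniform, and $p(x)\le8^{s-2}\sum_I|I|^{-1}\one_I(x_1)\one_I(x_2)$. So $p$ is bounded if $q\ge2$. If $1<q<2$, then
\[
\|p\|_{L_q}^q\le C\sum_I|I|^{2-q}\le C+C\sum_iK_i^{q-1}a_i^{2-q}\le C+C\sum_i\big(i^{-2}+a_i^{2-q}\big)<\infty .
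\]
For $q=1$ there is nothing to check. Hence Assumption \ref{as:design} holds.

Suppose that a bounded function $g$ has integral zero over every block. Then $\E(g(x_j)\,|\,I)=0$ for each $j$, and conditional independence gives
\begin{equation}\label{eq:dual}
\int h_j\,g=\int h(x)\,g(x_j)\,d\PX(x)\qquad\text{for all }h=h_1+\dots+h_s\in H .
\end{equation}

\paragraph{Nearly cancelling components.} Fix $U\in C^\infty(\R)$ with $U'\in C_c^\infty(1,2)$, $U(1)=0$ and $U(2)=1$. Fix $\psi\in C_c^\infty(-\frac12,\frac12)$ with $\psi^{(2m-1)}(0)=1$. For an integer $K\ge1$ put
\[
U_K(z)=U(z)-K^{1-2m}\sum_{l=1}^{K-1}U^{(2m-1)}\Big(1+\frac lK\Big)\,\psi\big(K(z-1)-l\big).
\]
Then $U_1=U$, $U_K-U\in C_c^\infty(1,2)$ and $\|U_K-U\|_\infty\le C/K$. The derivatives of $U_K$ up to order $2m-1$ are bounded uniformly in $K$, and $\|U_K^{(2m)}\|_\infty\le CK$. The correction term ensures that $U_K^{(2m-1)}(1+l/K)=0$ for $l=0,\dots,K$.

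Define $u_i\in C_c^\infty(0,1)$ by $u_i(t)=U_{K_i}((t-\frac14)/a_i)$ for $t\le\frac12$ and by $u_i(1-t)=u_i(t)$. Put
\[
g_i=\Lambda u_i,\qquad v_i(x)=u_i(x_1)-u_i(x_2).
\]
Let $V_i=[\frac14,\frac14+2a_i]\cup[\frac34-2a_i,\frac34]$ and $A_i=\{x:x_1\in V_i\text{ or }x_2\in V_i\}$. The function $g_i$ has integral zero over every block, because $u_i^{(2m-1)}$ vanishes at all endpoints of blocks. For each block $I$, the function $u_i$ is constant on $I\setminus V_i$ and oscillates by at most $C/K_i$ on $I$. Therefore
\begin{equation}\label{eq:test}
|g_i|\le CK_ia_i^{-2m}\one_{V_i},\qquad|v_i|\le\frac C{K_i}\one_{A_i}\ \ \PX\text{-a.s.},\qquad4a_i\le\PX(A_i)\le8a_i .
\end{equation}

We also need the numbers
\[
d_i=\frac{a_i^m}{K_i},\qquad\beta_i=\frac{a_i^{2m\bar r-1/2}}{i^2K_i}\le1 .
\]
For every $q$ we have $a_i=d_i^{1/(m+\chi)+o(1)}$ and $i=d_i^{o(1)}$ as $i\to\infty$. Since $\sqrt{a_i}\,\beta_i=i^{-2}d_i\,a_i^{m(2\bar r-1)}$, the definitions of $r_*$ and $K_i$ give
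\begin{equation}\label{eq:scales}
\sqrt{a_i}\,\beta_i=d_i^{\,2r_*+o(1)},\qquad a_i\ge d_i^{1/m},\qquad d_i\to0,\qquad\frac{\log d_{i+1}}{\log d_i}\to1 .
\end{equation}

\paragraph{The target and the noise.} The target is chosen to be correlated with all the $g_i$.

\begin{lemma}\label{lem:target}
There is $\varphi\in\ran T^r$ which vanishes on $I_0$ and satisfies
\begin{equation}\label{eq:signal}
\int\varphi\,g_i\ge c\,\beta_iK_ia_i^{1-2m}\qquad\text{for all large }i .
\end{equation}
If $r\ge1-\frac1{4m}$, then $\varphi$ can be taken in $C_c^\infty(0,1)$ and independent of $q$ and $r$.
\end{lemma}

\begin{proof}
If $r\ge1-\frac1{4m}$, the right side of \eqref{eq:signal} is $ci^{-2}$. Choose $\varphi\in C_c^\infty(\frac18,\frac12)$ with $(-1)^{m+1}\varphi^{(2m-1)}(\frac14)=1$. By dominated convergence, $\int\varphi g_i=\int u_i\Lambda\varphi\to\int_{1/4}^{3/4}\Lambda\varphi=1$.

Otherwise $\bar r=r$. The function $\phi=\Lambda U\in C_c^\infty(1,2)$ is nonzero and has integral zero. Put $\phi_i(t)=\phi((t-\frac14)/a_i)$ and
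\[
\varphi=\sum_{i\ge5}i^{-2}a_i^{2mr-1/2}\phi_i .
\]
We have $T^{-1}\phi_i=\Lambda\phi_i$, so H\"older's inequality gives
\[
\|T^{-r}\phi_i\|_{L_2}\le\|\phi_i\|_{L_2}^{1-r}\|\Lambda\phi_i\|_{L_2}^r\le Ca_i^{1/2-2mr}.
\]
Hence $\varphi\in\ran T^r$. Only the $i$-th summand meets the support of $g_i$, and so
\[
\int\varphi\,g_i=\beta_iK_ia_i^{1-2m}\int_1^2U_{K_i}\,\Lambda\phi .
\]
Either $K_i=1$ for all $i$, or $K_i\to\infty$. In both cases the last integral converges to $\int_1^2U\Lambda\phi=\int_1^2\phi^2>0$.
\end{proof}

We take $f_1^*=\varphi$, $f_2^*=-\varphi$ and $f_j^*=0$ for $j\ge3$. The output is $y=f^*(x)+\xi$, where $\xi$ is independent of $x$ and uniform on $[-\tau/b,(1-\tau)/b]$ with $b=\frac12\min\{\tau,1-\tau\}$. Then $y$ is bounded, Assumptions \ref{as:source} and \ref{as:noise} hold, and $\operatorname{Prob}(|\xi|\le t)\le t$ for all $t\ge0$.

\subsection{Proof of Theorem \ref{thm:source} and of the sharpness of Theorem \ref{thm:stab}}

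We first show that, for the distribution just constructed, \eqref{eq:vsc} fails whenever $2r_*-1<\theta\le1$. By \eqref{eq:Hinner}, \eqref{eq:parts} and \eqref{eq:signal},
\[
\langle f^*,v_i\rangle_H=2\int\varphi g_i\ge c\,\frac{\sqrt{a_i}\,\beta_i}{d_i}\,a_i^{1/2-m}.
\]
Furthermore $\|v_i\|_H=\sqrt2\|u_i^{(m)}\|_{L_2}\le Ca_i^{1/2-m}$, and $\|v_i\|_P\le Cd_i\,a_i^{1/2-m}$ by \eqref{eq:test}. In view of \eqref{eq:scales}, inequality \eqref{eq:vsc} would imply $d_i^{2r_*-1+o(1)}\le Cd_i^\theta$, which is false for large $i$.

Suppose now that \eqref{eq:stab} held for this $\PX$ with some $\theta>\frac{m-\nu}{m+\chi}$. As $\|h\|_P\le C\max_j\|h_j\|_W$, we may decrease $\theta$ and assume $\theta\le1$. Take $r=1-\frac\nu{2m}$. The proof of Lemma \ref{lem:vsc} would then give \eqref{eq:vsc} with $\theta>2r_*-1$, a contradiction. This completes the proof of Theorem \ref{thm:stab}.

\begin{proof}[Proof of Theorem \ref{thm:source}]
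Let $\sigma_\ell$ be the positive eigenvalues of the operator $\Sigma$ from the proof of Proposition \ref{prop:rate}, with $H$-orthonormal eigenvectors $E_\ell$. Put $z_\ell=\langle f^*,E_\ell\rangle_H$. The functions $E_\ell/\sqrt{\sigma_\ell}$ are orthonormal eigenfunctions of $L_k$, and $f^*=\sum_\ell z_\ell E_\ell$ in $L_2(\PX)$. Hence
\begin{equation}\label{eq:range}
f^*\in\ran L_k^{r'}\iff\sum_\ell\sigma_\ell^{1-2r'}z_\ell^2<\infty .
\end{equation}
The sum is finite for $r'\le\frac12$. For $\frac12<r'<r_*$ choose $2r'-1<\theta<2r_*-1$. Lemma \ref{lem:vsc}, applied to $h=\sum_{\sigma_\ell\le t}z_\ell E_\ell$, gives $\sum_{\sigma_\ell\le t}z_\ell^2\le Ct^\theta$. Summation over dyadic values of $t$ shows that the sum in \eqref{eq:range} is finite.

For the distribution of Section \ref{sec:constr}, let $h\in H$ satisfy $\|h\|_P=0$. By conditional independence, each component of $h$ is constant on every block. The components are absolutely continuous, so they are constant, and $h=0$. Thus $(E_\ell)$ is a basis of $H$. If \eqref{eq:range} held for some $r'\in(r_*,1]$, the Cauchy--Schwarz and H\"older inequalities would give \eqref{eq:vsc} with $\theta=2r'-1$, which we have excluded. Since $r_*<1$ and the ranges decrease in $r'$, the proof is complete.
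\end{proof}

\subsection{Sample estimates}

From now on $P$ is the distribution of Section \ref{sec:constr}, and $n\ge3$. We write
\[
h_j=\hat f_j-f_j^*,\quad h=\hat f_\bl-f^*,\quad\|h\|_1=\int|h|\,d\PX,\quad\lm=\min_j\lambda_j,\quad\rho_N=\sqrt{N/n},
\]
and $A_0=I_0^s$. Let $\xi_l=y_l-f^*(x_l)$. The subgradient condition for \eqref{eq:svm} provides numbers $\hat\zeta_l\in[\tau-1,\tau]$, equal to $\tau$ if $\xi_l>h(x_l)$ and to $\tau-1$ if $\xi_l<h(x_l)$, such that
\begin{equation}\label{eq:kkt}
2\lambda_j\langle\hat f_j,u\rangle_W=\frac1n\sum_{l=1}^n\hat\zeta_l\,u(x_{lj})\qquad\text{for all }u\in W\text{ and all }j .
\end{equation}
The variables $\zeta_l=\tau-\one\{\xi_l<0\}$ are centered and independent of the inputs, and $|\hat\zeta_l-\zeta_l|\le\one\{|\xi_l|\le|h(x_l)|\}$. The cost of replacing $\hat\zeta_l$ by $\zeta_l$ on a set $A$ is therefore measured by
\[
Q(A)=\frac1n\#\{l:\ x_l\in A,\ |\xi_l|\le|h(x_l)|\}.
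\]

We have to bound $Q$ in terms of the population error, even for arbitrarily small $\bl$. For this we use the regularity contained in \eqref{eq:kkt}. It gives $\|\hat f_j\|_\infty\le C\|\hat f_j\|_W\le C/\lambda_j$. Together with \eqref{eq:parts} it also gives
\begin{equation}\label{eq:ode}
\Lambda\hat f_j=\frac1{2\lambda_jn}\sum_{l=1}^n\hat\zeta_l\,\delta_{x_{lj}}-\int\hat f_j
\end{equation}
in the sense of distributions on $(0,1)$, where $\delta_t$ is the Dirac measure at $t$.

\begin{lemma}\label{lem:count1}
Let $A\subset\X$ be a Borel set and $1\le N\le n$. With probability at least $1-n^{-2}$, every $\bl$ with $\lm\ge N^{-2m}$ satisfies
\[
Q(A)\le2\int_A|h|\,d\PX+\frac{4\PX(A)\rho_N}{\log n}+C\rho_N^{3/2}\log n ,
\]
where $C$ does not depend on $A$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the set of continuous $u$ with $\|u\|_\infty\le1$ whose derivative of order $2m$ is a measure of total variation at most $1$. By a theorem of Birman and Solomjak \cite{BS}, bounded subsets of the $L_1$-Sobolev space $W_1^{2m}[0,1]$ have $\varepsilon$-nets in the supremum norm of log-cardinality at most $C\varepsilon^{-1/(2m)}$. The same holds for $\mathcal B$, which lies in the uniform closure of such a subset.

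By \eqref{eq:ode}, $\hat f_j\in CN^{2m}\mathcal B$ for all $j$. Put $\varepsilon=\rho_N/\log n$. Then $h$ belongs to a deterministic set which has an $\varepsilon$-net of log-cardinality at most $CN\varepsilon^{-1/(2m)}$. For a net point $\tilde h$ let $G_{\tilde h}=\{(x,\xi):x\in A,\ |\xi|\le|\tilde h(x)|+\varepsilon\}$. If $\|h-\tilde h\|_\infty\le\varepsilon$, then $Q(A)$ is at most the empirical frequency of $G_{\tilde h}$, and $G_{\tilde h}$ has probability at most $\int_A|h|\,d\PX+2\varepsilon\PX(A)$.

A binomial variable $S$ satisfies $\E e^S\le e^{2\E S}$, so $S\le2\E S+t$ with probability at least $1-e^{-t}$. We take $t=CN\varepsilon^{-1/(2m)}+2\log n$ and a union bound over the net. Finally, $t/n\le C\rho_N^{2-1/(2m)}\log n\le C\rho_N^{3/2}\log n$.
\end{proof}

\begin{lemma}\label{lem:count2}
With probability tending to one, every $\bl\in(0,\infty)^s$ satisfies
\[
Q(A_0)\le n^{-1/15}\log n+Cn^{2/15}\|h\|_1 .
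\]
\end{lemma}

\begin{proof}
Let $t=n^{-1/15}$ and $O_{lj}=(x_{lj},x_{lj}+t/n)$. Call $l$ bad if $|\xi_l|\le t$, or if for some $j$ the interval $O_{lj}$ contains $\frac18$ or one of the points $x_{l'j}$. Call it good otherwise. An index is bad with probability at most $(s+1)t$. By Markov's inequality, the fraction of bad indices is at most $t\log n$ with probability tending to one.

Add constants to the $h_j$ to obtain $h=\sum_j\tilde h_j$, where all $\tilde h_j$ have the same mean on $I_0$. Conditionally on $A_0$ the input is uniform, and $\PX(A_0)=|I_0|$. Taking conditional expectations given $x_j$ therefore shows that $\int_{I_0}|\tilde h_j|\le2\|h\|_1$.

Fix $j$. For the good indices $l$ with $x_l\in A_0$, the intervals $O_{lj}$ are almost surely disjoint subsets of $I_0$. Since $f_j^*=0$ on $I_0$, equation \eqref{eq:ode} shows that the continuous function $\tilde h_j$ is a polynomial of degree at most $2m$ on each of them. Hence $|\tilde h_j(x_{lj})|\le C(n/t)\int_{O_{lj}}|\tilde h_j|$. Summing over $l$ and $j$, we find
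\[
\frac1n\sum_{l\text{ good},\ x_l\in A_0}|h(x_l)|\le\frac Ct\|h\|_1 .
\]
Every good index counted in $Q(A_0)$ has $|h(x_l)|>t$, and the claim follows.
\end{proof}

The last lemma expresses that a weakly regularized component follows the noise.

\begin{lemma}\label{lem:noise}
Let $N\in\{1,\dots,n\}$. With probability at least $1-se^{-cN}$, every $\bl\in(0,\infty)^s$ satisfies
\[
c\rho_N\le C\lm N^{2m}\|h\|_1+Q(A_0).
\]
\end{lemma}

\begin{proof}
Fix a nonzero $\omega\in C_c^\infty(0,1)$ with $\int\omega=0$ and $\|\omega\|_\infty\le1$. The functions $\omega_\ell(t)=\omega(8Nt-\ell)$, $\ell=0,\dots,N-1$, have disjoint supports inside $I_0$. Put $z_{j\ell}=\frac1n\sum_l\zeta_l\,\omega_\ell(x_{lj})$ and $S_j=\sum_\ell|z_{j\ell}|$. Then $\E z_{j\ell}^2=c/(Nn)$ and $\E z_{j\ell}^4\le C/(Nn)^2+C/(Nn^3)\le C/(Nn)^2$. By H\"older's inequality,
\[
\E|z_{j\ell}|\ge(\E z_{j\ell}^2)^{3/2}(\E z_{j\ell}^4)^{-1/2}\ge c(Nn)^{-1/2},
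\]
so $\E S_j\ge c\rho_N$. Changing one observation changes $S_j$ by at most $2/n$. The bounded differences inequality \cite[Chapter 6]{BLM} shows that $\min_jS_j\ge c\rho_N$ with probability at least $1-se^{-cN}$.

Choose $j$ with $\lambda_j=\lm$, and use $w=\sum_\ell\operatorname{sign}(z_{j\ell})\,\omega_\ell$ in \eqref{eq:kkt}. Almost surely $|w(x_{lj})|\le\one_{A_0}(x_l)$, so $S_j\le2\lm|\langle\hat f_j,w\rangle_W|+Q(A_0)$. The function $\Lambda w$ is supported in $I_0$, where $f_j^*$ vanishes, and has integral zero. By \eqref{eq:parts} and \eqref{eq:dual},
\[
|\langle\hat f_j,w\rangle_W|=\Big|\int h_j\,\Lambda w\Big|\le\|\Lambda w\|_\infty\|h\|_1\le CN^{2m}\|h\|_1 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Let $0<\epsilon<1/(4mr_*+1)$ and put
\[
N_0=\big\lfloor n^{1/(4mr_*+1)-\epsilon}\big\rfloor,\qquad N_1=\lfloor n^{9/10}\rfloor,\qquad\rho=\rho_{N_0}.
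\]
Since $4mr_*+1\ge3$, we have $N_0\le n^{1/3}$ and
\begin{equation}\label{eq:rho}
\rho\le n^{-1/3}\le1/N_0,\qquad\rho\le n^{-3\epsilon/2}N_0^{-2mr_*}.
\end{equation}
Let $i=i(n)$ be the smallest index with $d_i\le N_0^{-m}$. By \eqref{eq:scales}, $i\to\infty$ and $d_i=N_0^{-m+o(1)}$. We omit the index from $a_i,K_i,d_i,\beta_i,u_i,g_i,v_i$ and $A_i$. From \eqref{eq:scales} and \eqref{eq:rho} we get
\begin{equation}\label{eq:compare}
\rho\le n^{o(1)}a,\qquad\rho\le n^{-3\epsilon/2+o(1)}\sqrt a\,\beta .
\end{equation}

We work on the intersection of the following events:
\begin{itemize}
\item those of Lemma \ref{lem:count1} (with the set $A_0$) and of Lemma \ref{lem:noise}, for all integers $N\in[N_0,N_1]$;
\item that of Lemma \ref{lem:count1} with the set $A$ and $N=N_0$, and that of Lemma \ref{lem:count2};
\item the event $|\frac1n\sum_l\zeta_lv(x_l)|\le K^{-1}\sqrt{a/n}\,\log n$.
\end{itemize}
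The probability of the intersection tends to one. For the last event this follows from \eqref{eq:test} and Chebyshev's inequality. We show that on the intersection, for all large $n$,
\begin{equation}\label{eq:goal}
\Ex(\hat f_\bl)\ge c\rho^2\qquad\text{for every }\bl .
\end{equation}
As $\rho^2=N_0/n\ge cn^{-\alpha(r_*)-\epsilon}$ and $\epsilon$ can be arbitrarily small, this proves \eqref{eq:lower}.

\medskip\noindent\emph{Case 1: $\lm\ge N_0^{-2m}$.} Let $\Delta=\int_A|h|\,d\PX$. We claim that $\Delta\ge ca\beta$. Apply \eqref{eq:kkt} to the function $u-\int u$ for $j=1$ and $j=2$, and subtract. Recall that $\hat f_1=\varphi+h_1$ and $\hat f_2=-\varphi+h_2$. By \eqref{eq:parts}, \eqref{eq:dual}, \eqref{eq:test} and \eqref{eq:signal}, there are constants $c_1,C_1>0$ with
\[
\frac1n\sum_l\hat\zeta_l\,v(x_l)=2\lambda_1\int\hat f_1g-2\lambda_2\int\hat f_2g\ \ge\ 2(\lambda_1+\lambda_2)Ka^{-2m}\,(c_1a\beta-C_1\Delta).
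\]
If $C_1\Delta\ge c_1a\beta/2$, the claim holds. Otherwise the right side is at least $c_1a\beta/K$, because $\lambda_1\ge d^2=a^{2m}/K^2$. The left side is at most $K^{-1}(\sqrt{a/n}\,\log n+CQ(A))$. With Lemma \ref{lem:count1} we obtain
\[
a\beta\le C\Delta+C\big(\sqrt{a/n}\,\log n+a\rho+\rho^{3/2}\log n\big).
\]
By the first part of \eqref{eq:compare} the bracket is at most $n^{o(1)}\sqrt a\,\rho$, and by the second part this is $o(a\beta)$. The claim follows. Now \eqref{eq:curv}, Jensen's inequality on $A$, and $\beta\le1$ give
\[
\Ex(\hat f_\bl)\ge b\,\PX(A)\,\Psi\big(\Delta/\PX(A)\big)\ge ca\beta^2\ge c\rho^2 .
\]

\noindent\emph{Case 2: $N_1^{-2m}\le\lm<N_0^{-2m}$.} The integer $N=\lceil\lm^{-1/(2m)}\rceil$ lies in $[N_0,N_1]$ and satisfies $1\le\lm N^{2m}\le4^m$. Lemmas \ref{lem:noise} and \ref{lem:count1} yield
\[
c\rho_N\le C\|h\|_1+C\rho_N\Big(\frac1{\log n}+\rho_N^{1/2}\log n\Big).
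\]
The bracket tends to zero uniformly in $N$, because $\rho_N\le n^{-1/20}$. Hence $\|h\|_1\ge c\rho_N\ge c\rho$.

\medskip\noindent\emph{Case 3: $\lm<N_1^{-2m}$.} Lemma \ref{lem:noise} with $N=N_1$ and Lemma \ref{lem:count2} yield
\[
cn^{-1/20}\le Cn^{2/15}\|h\|_1+n^{-1/15}\log n .
\]
Hence $\|h\|_1\ge cn^{-11/60}\ge c\rho$ by \eqref{eq:rho}.

\medskip
In Cases 2 and 3, \eqref{eq:curv} and Jensen's inequality give $\Ex(\hat f_\bl)\ge b\Psi(\|h\|_1)\ge c\rho^2$. This proves \eqref{eq:goal}. The last sentence of the theorem follows from Lemma \ref{lem:target} and the observation after \eqref{eq:parts}. \qed

\end{document}
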